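\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rel}{\mathscr{R}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\viol}{\PP\{y_{\omega H}\models\mathcal{A}\}}

\begin{document}

\begin{abstract}
The main theorem of Zhong, Cao, Zamani and Caccamo (arXiv:2203.14924) asserts
that their Safe-visor architecture bounds the probability of violating an
automaton safety specification in a stochastic game by a prescribed tolerance
$\eta$. We show that this theorem is false as stated. In a three-state game
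with an exact abstraction and a perfectly safe fallback controller, the
violation probability over $H$ steps is $1-(1-\eta)^H$. We then change one
factor in the supervisor's test and prove the bound $\eta$ for the corrected
supervisor, against arbitrary unverified controllers and adversaries, whenever
$\eta$ is at least the violation bound certified for the fallback controller.
The proof consists of one conditional expectation inequality and a short
induction. For abstractions with probabilistic error $\delta>0$, the original
cost-to-go function needs a conditional coupling assumption; without it, our
result holds for a cost-to-go function that charges $\delta$ additively. Under
this assumption and the same condition on $\eta$, we also show that
$1-(1-\eta)^H$ is the exact worst case of the original supervisor.
\end{abstract}

\title[Sandboxing Unverified Controllers in Stochastic Games]{Sandboxing
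Unverified Controllers in Stochastic Games: A Counterexample and a Short Proof
for a Corrected Supervisor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.}
A controller that cannot be verified can still be used if its inputs are
screened at run-time. In the Safe-visor architecture, a \emph{supervisor} does
the screening, and a \emph{safety advisor} replaces each rejected input. Zhong,
Cao, Zamani and Caccamo~\cite{ZCZC} develop this architecture for two-player
stochastic games. Their Theorem~3.8 asserts that the probability of violating
the specification is at most a tolerance $\eta$ chosen by the user. The
argument expands a cost-to-go function into nested sums, bounds these sums one
level at a time, and ends by quoting a refinement theorem from~\cite{ZLZC}.
Our aim is a short, self-contained proof of this guarantee. It turns out that
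the supervisor has to be corrected before any proof is possible.

{\bf Related Works.}
The architecture originates in~\cite{ZZC} and was extended to automata
specifications in~\cite{ZLCZC}; see also~\cite{AAAI}. Our statements and
numbering refer to~\cite{ZCZC}, and we make no claim about the theorems of
these other papers. Approximate probabilistic relations are due to~\cite{HSA}.
The two Bellman operators used below come from~\cite{HS} (additive error)
and~\cite{ZLZC} (multiplicative error, for games).

It is known that natural run-time tests can fail to enforce a global
probability bound. Heck et al.~\cite{Heck} discuss this for local shields and
for a history-dependent ``optimistic'' shield. The remedy of carrying a risk
threshold as an extra state is also known; see, e.g., Chow and
Pavone~\cite{CP}. Wang and Gros~\cite{WG} enforce a mission-wide chance
constraint by requiring each new plan to retain a prescribed fraction of the
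remaining safety probability. Closest to our correction are the shields of
Hamel-De le Court et al.\ for Markov decision processes~\cite{HBG} and their
robust counterparts~\cite{HBABF}. These distribute a violation budget over the
successor states so that its worst-case expectation does not increase. We use
the same principle, with a proportional distribution rule and with a coupling
between the game and its abstraction. We do not claim the principle as new.

{\bf Contributions.}
We do not prove~\cite[Theorem~3.8]{ZCZC} as stated, because it is false. Let
$\vv$ be the violation bound certified for the advisor, and let $\eta\ge\vv$.
\begin{enumerate}
\item We give a counterexample with $\vv=0$ and no abstraction error, for every
$\eta\in(0,1)$ and every horizon $H\ge2$ (Section~\ref{sec:case}).
\item We change one factor in the supervisor's test and prove the full bound
$\eta$, for arbitrary unverified controllers and adversaries
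(Theorem~\ref{thm:main}). The advisor and $\vv$ are those of~\cite{ZCZC} if
$\delta=0$ or, more generally, under Assumption~\ref{ass:coupling}. Otherwise
they are computed with an additive error term.
\item Under Assumption~\ref{ass:coupling}, we show that the exact worst case of
the unchanged supervisor is $1-(1-\eta)^H$. We also recover the bound $\eta$
for it under an extra hypothesis, namely the inequality that the proof
in~\cite{ZCZC} takes for granted (Theorem~\ref{thm:old}).
\end{enumerate}
All the upper bounds follow from Lemma~\ref{lem:step}, and the proofs use no
result from the papers above.

\section{Problem Formulation}

\subsection{Notations}
We write $\one_E$ for the indicator of $E$ and $\|\cdot\|$ for the Euclidean
norm. All sets, maps, kernels and strategies are taken to be measurable. An
empty product equals $1$.

\subsection{General Discrete-time Stochastic Games}
A game $\mathfrak{D}=(X,U,W,X_0,T,Y,h)$ has a state set $X$, initial states
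$X_0\subseteq X$, input sets $U$ for Player~I and $W$ for Player~II, and an
output map $h:X\to Y$. The sets are Borel subsets of Euclidean spaces. Given
the past, the state $x(k+1)$ has law $T(\cdot\mid x(k),u(k),w(k))$. Player~II
chooses $w(k)$ after seeing $u(k)$. Both Player~II and the unverified
controller may randomize and may use the whole past, including the memory of
the architecture.

\subsection{Safety Specifications and Problem Formulation}
A specification $(\mathcal{A},H)$ consists of a horizon $H\ge1$ and a total
deterministic finite automaton $\mathcal{A}=(Q,q_0,\Pi,\tau,F)$ accepting the
bad prefixes. The automaton reads the outputs through a labelling
$L:Y\to\Pi$:
\[
q(-1):=q_0,\qquad q(k):=\tau\big(q(k-1),L(h(x(k)))\big).
\]
The violation event $\{y_{\omega H}\models\mathcal{A}\}$ is $\{q(H)\in F\}$.

\begin{problem}\label{prob}
Given $\eta\in[0,1)$, design a supervisor and an advisor such that
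$\viol\le\eta$ for every unverified controller and every strategy of Player~II.
\end{problem}

\section{Design of Safe-visor Architecture}

\subsection{Approximate Probabilistic Relations}
Let $\widehat{\mathfrak{D}}=(\hat X,\hat U,\hat W,\hat X_0,\hat T,Y,\hat h)$ be
a game with finite state and input sets. As in~\cite{ZCZC}, we assume
throughout that it is related to $\mathfrak{D}$ in the following sense.

\begin{definition}\label{def:rel}
An \emph{$(\epsilon,\delta)$-approximate probabilistic relation} consists of
relations $\Rel\subseteq X\times\hat X$ and $\Rel_w\subseteq W\times\hat W$ and
an interface $\nu:X\times\hat X\times\hat U\to U$ such that:
\begin{enumerate}
\item $\|h(x)-\hat h(\hat x)\|\le\epsilon$ for all $(x,\hat x)\in\Rel$;
\item for all $(x,\hat x)\in\Rel$, $\hat u\in\hat U$ and $w\in W$, there are
$\hat w$ with $(w,\hat w)\in\Rel_w$ and a coupling of
$T(\cdot\mid x,\nu(x,\hat x,\hat u),w)$ and
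$\hat T(\cdot\mid\hat x,\hat u,\hat w)$ that gives $\Rel$ mass at least
$1-\delta$;
\item every state in $X_0$ is related to a state in $\hat X_0$.
\end{enumerate}
\end{definition}

Fix a related initial pair $(x(0),\hat x(0))$. At time $k$, the unverified
controller proposes $u_{uc}(k)$. Let $U_f(k)$ be the set of $\hat u\in\hat U$
such that, for all $(w,\hat w)\in\Rel_w$, the prescribed coupling of
$T(\cdot\mid x(k),u_{uc}(k),w)$ and $\hat T(\cdot\mid\hat x(k),\hat u,\hat w)$
gives $\Rel$ mass at least $1-\delta$. (In~\cite{ZCZC}, this coupling is
prescribed through the noises driving the two games.) The supervisor has two
options:
\begin{itemize}
\item \emph{accept}: set $u(k)=u_{uc}(k)$ and choose $\hat u(k)\in U_f(k)$;
\item \emph{reject}: take the advisor's $\hat u(k)$ and set
$u(k)=\nu(x(k),\hat x(k),\hat u(k))$.
\end{itemize}
Player~II then picks $w(k)$, a matching $\hat w(k)$ is selected, and
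$(x(k+1),\hat x(k+1))$ is drawn from the corresponding coupling. Outside
$\Rel$, the update of $\hat x$ may be defined arbitrarily.

Let $\mathcal{F}_k$ be the $\sigma$-algebra of everything that precedes this
draw, and put
\[
R_k:=\{(x(k),\hat x(k))\in\Rel\},\qquad
p_k(\hat x'):=\hat T(\hat x'\mid\hat x(k),\hat u(k),\hat w(k)).
\]
With either option, the following holds almost surely on $R_k$:
\begin{equation}\label{eq:coupling}
\PP\{\hat x(k+1)=\hat x'\mid\mathcal{F}_k\}=p_k(\hat x'),\qquad
\PP\{R_{k+1}\mid\mathcal{F}_k\}\ge1-\delta .
\end{equation}
For $\delta>0$, the cost-to-go function of~\cite{ZCZC} needs more than this,
as Section~\ref{sec:case} shows. The following condition is not stated
in~\cite{ZCZC}, but one of this kind is imposed
in~\cite[Assumption~5.2]{ZLZC}, from which that function is taken.

\begin{assumption}\label{ass:coupling}
For all $k<H$ and $\hat x'\in\hat X$, almost surely on $R_k$,
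\[
\PP\big\{R_{k+1}\cap\{\hat x(k+1)=\hat x'\}\mid\mathcal{F}_k\big\}
\ge(1-\delta)\,p_k(\hat x').
\]
\end{assumption}

We treat two settings at once:
\begin{itemize}
\item[(M)] Assumption~\ref{ass:coupling} holds, and $\psi(t):=(1-\delta)t$;
\item[(A)] nothing further is assumed, and $\psi(t):=\max\{t-\delta,0\}$.
\end{itemize}
If $\delta=0$, as in the case study of~\cite{ZCZC}, the assumption follows
from~\eqref{eq:coupling} and the two settings coincide.

\subsection{Design of Safe-visor Architecture}
We begin with the advisor. For $\varphi:\hat X\times Q\to[0,1]$, define
\begin{align*}
\varphi^-(\hat x',q)&:=\min\big\{\varphi\big(\hat x',\tau(q,L(h(x)))\big):
x\in X,\ \|h(x)-\hat h(\hat x')\|\le\epsilon\big\},\\
(\B\varphi)(\hat x,q,\hat u)&:=\psi\Big(\min_{\hat w\in\hat W}
\sum_{\hat x'\in\hat X}\varphi^-(\hat x',q)\,
\hat T(\hat x'\mid\hat x,\hat u,\hat w)\Big),
\end{align*}
where an empty minimum equals $1$. The certified safety probabilities are
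\begin{equation}\label{eq:S}
S_0(\hat x,q):=\one_{\{q\notin F\}},\qquad
S_{n+1}(\hat x,q):=\one_{\{q\notin F\}}
\max_{\hat u\in\hat U}(\B S_n)(\hat x,q,\hat u).
\end{equation}
In setting (M), $1-S_n$ is the cost-to-go function $\underline{V}_{*,n}$
of~\cite[Definition~3.5]{ZCZC}. Along a run, write
\begin{align*}
s(k)&:=S_{H-k}(\hat x(k),q(k)), &
c(k,\hat u)&:=(\B S_{H-k-1})(\hat x(k),q(k),\hat u),\\
\vv&:=1-s(0), & c(k)&:=c(k,\hat u(k)).
\end{align*}
The advisor chooses a maximizer of $c(k,\cdot)$ over $\hat U$.
By~\eqref{eq:S},
\begin{equation}\label{eq:advisor}
c(k)\ge s(k)\quad\text{whenever the proposal at time $k$ is rejected.}
\end{equation}
We require $\eta\ge\vv$, the feasibility condition
of~\cite[Remark~3.4]{ZCZC}. It cannot be dropped: with an exact abstraction and
one input for each player, the violation probability is $\vv$ under every
supervisor.

Next, we restate the supervisor of~\cite[Definition~3.7]{ZCZC}, which uses
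setting (M).

\begin{definition}[Original supervisor]\label{def:old}
Put
\[
a(z):=(\B S_0)(\hat x(z),q(z),\hat u(z)),\qquad
\mathcal{C}_1(k):=\prod_{z=0}^{k-1}a(z).
\]
Reject if $U_f(k)$ is empty. Otherwise select $\hat u^*\in U_f(k)$, and accept
with $\hat u(k)=\hat u^*$ if and only if
\begin{equation}\label{eq:oldtest}
\mathcal{C}_1(k)\,c(k,\hat u^*)\ge1-\eta .
\end{equation}
\end{definition}

\begin{remark}\label{rem:reading}
The function $S_0^-(\cdot,q)$ is the indicator of the set
$\hat X'_{-\epsilon}(q)$ of~\cite{ZCZC}. Thus $\mathcal{C}_1(k)$ is the
quantity (3.2) there, and $c(k,\hat u^*)$ is the quantity $\mathcal{C}_2(k)$ in
(3.3). Two details of~\cite{ZCZC} appear to be misprints. Formula (3.5)
maximizes the estimated risk instead of minimizing it; we allow any selection
of $\hat u^*$. Formula (3.3) evaluates $\bar q_*$ at the current abstract
state; we use the successor, as the appendix of~\cite{ZCZC} does. Our
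counterexample applies to the printed formulas as well.
\end{remark}

Theorem~3.8 of~\cite{ZCZC} asserts that this supervisor solves
Problem~\ref{prob}. What it actually guarantees is as follows. Let
\[
G_k:=\bigcap_{z=0}^{k}\big(R_z\cap\{q(z)\notin F\}\big)
\]
be the event that neither the relation nor the specification has failed by
time $k$.

\begin{theorem}\label{thm:old}
Consider setting \textup{(M)}, let $\vv\le\eta<1$, and apply the supervisor of
Definition~\ref{def:old}.
\begin{enumerate}
\item[(a)] For every unverified controller and every strategy of Player~II,
\[
\viol\le1-(1-\eta)^H .
\]
\item[(b)] For all $\eta\in(0,1)$ and $H\ge1$, equality holds in an instance
with $\epsilon=\delta=\vv=0$. In particular, \cite[Theorem~3.8]{ZCZC} fails for
every $H\ge2$.
\item[(c)] Suppose that, for each $k<H$, one has
$\mathcal{C}_1(k)c(k)\ge1-\eta$ almost surely on $G_k$, also when the proposal
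is rejected. Then $\viol\le\eta$.
\end{enumerate}
\end{theorem}

The factor $a(z)$ accounts only for failure at the very next step. An input
that leads to an unavoidable later violation is therefore tested once and then
forgotten, and the same tolerance can be spent repeatedly. The following
supervisor keeps track of it.

\begin{definition}[Corrected supervisor]\label{def:new}
Set $b(0):=1-\eta$. At each time $k<H$:
\begin{enumerate}
\item[(i)] If $U_f(k)$ is not empty and a maximizer $\hat u^*$ of $c(k,\cdot)$
over $U_f(k)$ satisfies $c(k,\hat u^*)\ge b(k)$, accept with
$\hat u(k)=\hat u^*$. Otherwise reject.
\item[(ii)] Put $\theta(k):=b(k)/c(k)$, with $\theta(k):=0$ if $c(k)=0$. After
the transition, set
\begin{equation}\label{eq:update}
b(k+1):=\theta(k)\,s(k+1).
\end{equation}
\end{enumerate}
\end{definition}

Here $b(k)$ is the probability of safety still required from time $k$ onwards.
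As long as $b(k)>0$, the test in (i) reads
\[
\Big(\prod_{z=0}^{k-1}\frac{c(z)}{s(z+1)}\Big)\,c(k,\hat u^*)\ge1-\eta .
\]
This is~\eqref{eq:oldtest} with $a(z)$ replaced by $c(z)/s(z+1)$. We can now
state the main result.

\begin{theorem}\label{thm:main}
Consider either setting \textup{(M)} or setting \textup{(A)}, with the advisor
and $\vv$ computed in that setting, and let $\vv\le\eta<1$. If the supervisor
of Definition~\ref{def:new} is applied at times $0,\dots,H-1$, then
\[
\viol\le\eta
\]
for every unverified controller and every strategy of Player~II.
\end{theorem}

Theorem~\ref{thm:old}(b) is proved in Section~\ref{sec:case}, and the other
statements are proved in the Appendix. The correction needs no new offline
computation in setting (M). At run-time, the sums defining $a(k)$ are replaced
by table look-ups, one division and one multiplication.

\section{Case Studies}\label{sec:case}

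{\bf Modeling and safety properties.}
Fix $\eta\in(0,1)$ and $H\ge1$. Let $X=Y=U=\{0,1,2\}$ and $W=X_0=\{0\}$, and
let $h$ and $L$ be identity maps. With independent noises $\varsigma(k)$
uniform on $[0,1]$, set
\begin{equation}\label{eq:example}
x(k+1)=\begin{cases}
u(k), & x(k)=0\text{ and }\varsigma(k)<\eta,\\
0, & x(k)=0\text{ and }\varsigma(k)\ge\eta,\\
2, & x(k)\in\{1,2\}.
\end{cases}
\end{equation}
The specification forbids the output $2$. Its automaton stays in $q_0$ until it
reads $2$, and then moves to an absorbing accepting state. Thus state $1$ is
not itself a violation, but leads to one a step later.

{\bf Construction of Safe-visor architecture.}
Take $\widehat{\mathfrak{D}}=\mathfrak{D}$, driven by the same noise, with
$\Rel$ and $\Rel_w$ equality, $\nu(x,\hat x,\hat u)=\hat u$ and
$\epsilon=\delta=0$. Input $0$ keeps the state at $0$, so $S_n(0,q_0)=1$ for
all $n$, and $\vv=0$. Also, $S_0(1,q_0)=1$ and $S_n(1,q_0)=0$ for $n\ge1$. At
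state $0$ we have $U_f(k)=\{u_{uc}(k)\}$, since distinct inputs give distinct
successors with probability $\eta>0$. The unverified controller proposes $1$ at
times $k\le H-2$ and $2$ at time $H-1$.

{\bf The original supervisor (proof of Theorem~\ref{thm:old}(b)).}
Suppose that $x(0)=\dots=x(k)=0$ with $k<H$. All earlier inputs were $0$ or
$1$, and neither can lead from state $0$ to state $2$ in one step. Hence
$\mathcal{C}_1(k)=1$. The current proposal has $c(k,u_{uc}(k))=1-\eta$,
so~\eqref{eq:oldtest} holds and the proposal is accepted. The state therefore
stays at $0$ through time $H$ with probability $(1-\eta)^H$. If it leaves $0$,
it reaches $2$ by time $H$. Consequently,
\[
\viol=1-(1-\eta)^H,
\]
which exceeds $\eta$ for $H\ge2$. \qed

\smallskip
With the printed formulas mentioned in Remark~\ref{rem:reading}, the same
proposals are accepted. Indeed, $U_f(k)$ is a singleton, and $\mathcal{C}_2(k)$
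changes only at $k=H-1$, where it increases to $1$. The example also does not
depend on equality in the test. Replacing $\eta$ in~\eqref{eq:example} by
$p\in(0,\eta)$ makes the test strict and gives $1-(1-p)^H$.

For the parameters $\eta=0.01$ and $H=600$ used in~\cite{ZCZC}, the violation
probability in our game exceeds $0.997$. This does not contradict the
experiments reported there, which concern a different system.

The example also locates the gap in~\cite{ZCZC}. The last step of that proof
asserts that the supervisor enforces $\mathcal{C}_1(k)c(k)\ge1-\eta$ along all
histories. The supervisor does so only when it accepts. For $H\ge2$, the
history $x(0)=0$, $x(1)=1$ has probability $\eta$, and on it $c(1)=0$ for every
input, including the advisor's.

{\bf The corrected supervisor.}
In the same game, $c(0,u_{uc}(0))=1-\eta=b(0)$, so the first proposal is
accepted and $\theta(0)=1$. If the state remains $0$, then $b(k)=1$ from then
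on, and all later proposals are rejected. The violation probability is exactly
$\eta$, so Theorem~\ref{thm:main} is sharp.

{\bf The role of Assumption~\ref{ass:coupling}.}
Keep the specification, and take $H=1$, states $\{0,2\}$, initial state $0$,
and one input for each player. From state $0$, let the game move to $2$ surely,
and let the abstraction move to $0$ or $2$ with probability $1/2$ each. State
$2$ is absorbing in both. Equality satisfies Definition~\ref{def:rel} with
$\epsilon=0$ and $\delta=1/2$. The recursion of~\cite{ZCZC} gives $\vv=3/4$,
although a violation is certain. Hence Definition~\ref{def:rel} alone does not
justify that recursion, whatever the supervisor. Setting (A) gives the correct
value $\vv=1$.

\section{Conclusions}
The supervisor of~\cite{ZCZC} does not enforce its tolerance $\eta$. For
$\eta\ge\vv$ and under Assumption~\ref{ass:coupling}, its worst-case violation
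probability is $1-(1-\eta)^H$. Under the same conditions, replacing one factor
in its test restores the bound $\eta$. Without the assumption, the corrected
supervisor achieves this bound for $\eta\ge\vv$ when the advisor and $\vv$ are
computed additively. We have not evaluated how the correction affects
acceptance rates on the quadrotor of~\cite{ZCZC}.

\appendix
\section{Proofs for Theorems~\ref{thm:main} and~\ref{thm:old}}

Fix an unverified controller and a strategy of Player~II. Since
$s(0)\ge1-\eta>0$, we have $q(0)\notin F$, so $\PP(G_0)=1$. The specification
is not violated on $G_H$, so it suffices to bound $\PP(G_H)$ from below.

\begin{lemma}\label{lem:step}
Let $\varphi:\hat X\times Q\to[0,1]$ vanish on $\hat X\times F$. In either
setting, under any supervisor, and for every $k<H$,
\[
\EE\big[\one_{G_{k+1}}\varphi(\hat x(k+1),q(k+1))\mid\mathcal{F}_k\big]
\ge\one_{G_k}(\B\varphi)(\hat x(k),q(k),\hat u(k)).
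\]
\end{lemma}

\begin{proof}
Put $Z:=\varphi^-(\hat x(k+1),q(k))\in[0,1]$. On $R_{k+1}$, the state $x(k+1)$
competes in the minimum defining $Z$, by Definition~\ref{def:rel}(1). Since
$\varphi$ vanishes on $\hat X\times F$, it follows that
\[
\one_{G_{k+1}}\varphi(\hat x(k+1),q(k+1))\ge\one_{G_k}\one_{R_{k+1}}Z .
\]
Let $t:=\sum_{\hat x'}\varphi^-(\hat x',q(k))\,p_k(\hat x')$. On $G_k$ we have
$\EE[\one_{R_{k+1}}Z\mid\mathcal{F}_k]\ge\psi(t)$. In setting (M), this follows
by summing Assumption~\ref{ass:coupling} against $\varphi^-(\cdot,q(k))$. In
setting (A), it follows from~\eqref{eq:coupling} and
$\one_{R_{k+1}}Z\ge\max\{Z-\one_{R_{k+1}^c},0\}$. As $\psi$ is nondecreasing,
replacing $\hat w(k)$ by a minimizing $\hat w$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show by induction that $b(k)\le s(k)$. For $k=0$, this is
$\eta\ge\vv$. If it holds at time $k$, then $b(k)\le c(k)$: by the test if the
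proposal is accepted, and by~\eqref{eq:advisor} if it is rejected. Hence
$0\le\theta(k)\le1$ and $\theta(k)c(k)=b(k)$, and~\eqref{eq:update} gives
$b(k+1)\le s(k+1)$.

Since $\theta(k)$ is $\mathcal{F}_k$-measurable, Lemma~\ref{lem:step} with
$\varphi=S_{H-k-1}$ yields
\[
\EE[\one_{G_{k+1}}b(k+1)]=\EE[\theta(k)\one_{G_{k+1}}s(k+1)]
\ge\EE[\theta(k)\one_{G_k}c(k)]=\EE[\one_{G_k}b(k)].
\]
As $b(H)\le s(H)\le1$, we conclude that
$\PP(G_H)\ge\EE[\one_{G_H}b(H)]\ge b(0)=1-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:old}(a)]
An accepted input has $c(k)\ge1-\eta$, because $\mathcal{C}_1(k)\le1$. Together
with~\eqref{eq:advisor}, this gives
\[
c(k)\ge\min\{1-\eta,s(k)\}\ge(1-\eta)s(k).
\]
In particular, $c(0)\ge1-\eta$. Put $m_k:=\EE[\one_{G_k}s(k)]$.
Lemma~\ref{lem:step} gives $m_{k+1}\ge\EE[\one_{G_k}c(k)]$, so $m_1\ge1-\eta$
and $m_{k+1}\ge(1-\eta)m_k$. Hence $\PP(G_H)=m_H\ge(1-\eta)^H$.
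\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:old}(c)]
Since $S_n\le S_0$ and $\B$ is monotone, $c(k)\le a(k)$. The hypothesis
therefore gives $\mathcal{C}_1(k+1)\ge1-\eta>0$ almost surely on $G_k$. Put
$M_k:=1/\mathcal{C}_1(k)$ on $G_k$ and $M_k:=0$ elsewhere. Because
$\mathcal{C}_1(k+1)=\mathcal{C}_1(k)a(k)$ is $\mathcal{F}_k$-measurable,
Lemma~\ref{lem:step} with $\varphi=S_0$ gives $\EE[M_{k+1}]\ge\EE[M_k]$. Hence
$\PP(G_H)\ge(1-\eta)\EE[M_H]\ge(1-\eta)\EE[M_0]=1-\eta$.
\end{proof}

\end{document}
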